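# Approximate Posterior Sampling of Bounded-Clique Decomposable Graphs in Polynomial Time for Model-Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for approximate Bayesian learning of decomposable graphical models from data generated by the model itself. The prior is uniform over the decomposable graphs on $n$ nodes with cliques of size at most $w$, and the likelihood is Dirichlet–multinomial. For this setting, Kangas et al. (UAI 2015) gave averaging and sampling methods that take exponential time. We show that, for any fixed $w$, number of states, and $\varepsilon>0$, one can draw in polynomial time a graph that can be coupled with an exact posterior sample so that the two differ in at most $\varepsilon n$ edges, in expectation over the data and the coupling. This holds for every number of records, including so few that no single graph represents the posterior. Consequently, all edge posterior probabilities can be computed with expected total error $\varepsilon n$. The degree of the polynomial depends on the model parameters and on $\varepsilon$.

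## 1 INTRODUCTION

A *decomposable graphical model* builds a joint distribution from its marginals on the cliques of a chordal graph. When the graph is unknown and the data are scarce, many graphs remain plausible, and a Bayesian would like to average over them.

For trees, the matrix-tree theorem makes averaging easy (Meilă and Jaakkola 2006). Once cliques of three nodes are allowed, even maximizing the likelihood is NP-hard (Srebro 2003). The usual Markov chains (Giudici and Green 1999, Green and Thomas 2013) come without general error bounds. Kangas et al. (2015) obtained accurate methods by dynamic programming, with $O(n^33^n)$ time for averaging and $O(4^n)$ time to prepare for sampling. They reach the uniform prior by importance weighting. Their paper closes by asking whether much less time and space can suffice if accuracy is to be guaranteed.

The polynomial-time results that we know of address other tasks. One can sample from the prior (Hébert-Johnson et al. 2023), or from weighted orientations of a known chordal skeleton (Bhattacharyya et al. 2024). From polynomially many records one can find a single good model of bounded treewidth (Narasimhan and Bilmes 2004). For sparse directed models, a Markov chain mixes rapidly under conditions that make the posterior concentrate (Zhou and Chang 2023). None of these results describes a posterior over decomposable graphs that is informative and yet far from concentrated.

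That is, however, where averaging matters most. If the variables have $r$ states, then $m$ records carry at most $nm\log r$ nats about the graph, whereas the uniform prior has entropy at least $(n-2)\log n$. So for $m\le\frac12\log_r n$ the posterior still has expected entropy $\Omega(n\log n)$, although the likelihood ratios of individual cliques can already be powers of $n$.

In this paper, we show that bounded-clique graphs can be sampled from the posterior in polynomial time, up to $\varepsilon n$ edges, for every $m$ (Sect. 3). The guarantee is an average over the data under the Bayesian's own model, with the uniform prior. To our knowledge it is the first polynomial-time guarantee of this kind for cliques larger than two. Measuring a sampler by a coupling distance follows El Alaoui et al. (2022).

The case of many records is simple, and the work lies in the case $m=O(\log n)$. There the data determine certain small clusters of variables, which we can find (Sect. 4). The clusters can still be joined in a vast number of ways. We join them by a random greedy process with explicit weights (Sect. 5), and prove by an entropy argument that these weights are close to the true posterior probabilities throughout the process (Sect. 6). We end with the limitations of the result and some open questions (Sect. 7).

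The problem resembles the planted spanning tree problem (Moharrami et al. 2025) and planted hypergraph matching, for which Adomaityte et al. (2022) predict a computationally hard phase. In those models the edge weights are independent given the planted structure. Here all the local scores are functions of the same $n$ columns of data.

## 2 PRELIMINARIES

Fix integers $w\ge3$ and $r\ge2$ and a rational $\alpha>0$. Logarithms are natural. For a nonnegative function $\mu$ on a finite set, $|\mu|$ is the sum of its values.

### 2.1 THE MODEL

Let $\mathcal G$ be the set of decomposable graphs on $V=\{1,\dots,n\}$ whose cliques have at most $w$ nodes. Each $G\in\mathcal G$ has a *perfect ordering*, starting at any chosen node, in which the earlier neighbors of each node, its *parents*, form a complete set. Thus any $k$ nodes span at most $wk$ edges.

The data are generated in three steps.

1. Draw $G$ uniformly from $\mathcal G$.
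2. Give each node a conditional probability *table*. For a node with $k$ parents, the rows are Dirichlet with all $r$ parameters equal to $\alpha/r^{k+1}$. All rows are independent. The tables define a distribution $\theta$ on $\{1,\dots,r\}^V$.
3. Draw $m\ge1$ independent records from $\theta$. They form the $m\times n$ matrix $D$, with one *column* per node.

The law of $\theta$ given $G$ is the same for all perfect orderings. The probability of $D$ given $G$ is a rational number computable in polynomial time (Dawid and Lauritzen 1993, Heckerman et al. 1995). We write $\pi$ for the posterior of $G$ given $D$.

### 2.2 THE COMPUTATIONAL TASK

Let $d(G,G')$ be the number of edges in exactly one of $G$ and $G'$.

**Definition 1** ($\varepsilon$-sampler)**.** A randomized algorithm that maps $D$ to a graph $\hat G\in\mathcal G$ is an *$\varepsilon$-sampler* if, for each $D$, its output can be coupled with a graph $G\sim\pi$ in such a way that $\mathbb E\,d(G,\hat G)\le\varepsilon n$. The expectation is also over $D$.

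### 2.3 BRANCHES

A *block* of a graph is a bridge or a maximal 2-connected subgraph. A graph is decomposable with cliques of size at most $w$ exactly when all its blocks are.

Choose a uniformly random root in each component. In each block, make the node nearest to the root the *predecessor* of the other nodes. This defines a forest $T$, to which the words child, ancestor, and descendant will refer. We use a perfect ordering that goes through the blocks from the root outwards. The parents of a node are then among its predecessor and the other children of that predecessor.

**Definition 2** (branch)**.** Suppose $v$ is joined to its predecessor $a$ by a bridge. The set $U$ of $v$ and its descendants is a *branch* with *top* $v$ and *anchor* $a$. The other nodes of $U$ are *inner*. Put $\bar U=U\cup\{a\}$. The *shape* of $U$ is the isomorphism type of $G[\bar U]$ with $a$ marked. Given a bound $L$, a *piece* is a maximal branch of size at most $L$.

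We identify each $\bar U$ with a fixed representative of its shape. The following facts are immediate.

- Two branches are nested or disjoint. Hence the pieces are disjoint, and their anchors lie in no piece.
- The marginal of $\theta$ on $\bar U$ follows the model on $G[\bar U]$, so its law depends only on the shape.
- Given $G$ and the columns outside the pieces, the columns of different pieces are independent. Each piece depends on the outside only through its anchor's column.
- If all but $k$ nodes are inner nodes of branches in some family, then at most $wk$ edges lie inside no branch of the family. Indeed, all parents of an inner node are in its branch.

### 2.4 EMPIRICAL ENTROPY

For a matrix $s$ with $m$ rows, let $h(s)$ be $m$ times the entropy of the empirical distribution of its rows. For matrices $s_1,\dots,s_k$, with $s$ the result of placing them side by side, define the *total correlation*

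$$\mathrm{tc}(s_1,\dots,s_k)=h(s_1)+\dots+h(s_k)-h(s).$$

We apply $h$ and $\mathrm{tc}$ to node sets through their columns. On sets, $h$ is submodular, and $\mathrm{tc}(A,B)$ increases with $A$ and $B$.

We use two facts from the method of types. If the rows of a random matrix $S$ are i.i.d., or a mixture of such, then

$$\Pr[S=s]\le e^{-h(s)},\qquad\text{and}\qquad\sum_s e^{-h(s)}\le(m+1)^{r^j},\tag{1}$$

where $j$ is the number of columns. Consequently, if matrices $S_1,\dots,S_k$ with boundedly many columns satisfy $\Pr[S_i=s_i\text{ for all }i]\le b\prod_ie^{-h(s_i)}$, then

$$\Pr[\mathrm{tc}(S_1,\dots,S_k)>x]\le b\,e^{-x}(m+1)^{O(1)}.\tag{2}$$

## 3 SAMPLING AND AVERAGING

Our main result is:

**Theorem 1.** *Fix $w\ge3$, $r\ge2$, a rational $\alpha>0$, and $\varepsilon>0$. For the model of Sect. 2.1 there is an algorithm that runs in time polynomial in $n$ and $m$ and is an $\varepsilon$-sampler for all $n$ and $m$.*

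We first note what this gives for averaging. Write $\pi_e$ for the posterior probability of the edge $e$.

**Corollary 2.** *In the setting of Theorem 1, with expectations taken also over the data, randomized polynomial-time algorithms can compute:*

*(a) numbers $\hat\pi_e$ for all pairs $e$ such that $\mathbb E\sum_e|\hat\pi_e-\pi_e|\le\varepsilon n$;*

*(b) the posterior mean of $\psi(G)$ with expected error at most $\varepsilon n$, for any polynomial-time computable $\psi$ with $|\psi(G)-\psi(G')|\le d(G,G')$;*

*(c) a set of edges whose expected distance from the true graph is within $\varepsilon n$ of the least achieved by any estimator.*

*Proof.* Run an $\varepsilon/4$-sampler $k$ times. If $p_e$ is the probability that one output contains $e$, the coupling gives $\mathbb E\sum_e|p_e-\pi_e|\le\varepsilon n/4$. Replacing $p_e$ by its empirical frequency adds at most $\sum_e\sqrt{p_e/k}\le\sqrt{wn^3/k}$. So $k=O(n)$ gives (a), even with $\varepsilon/2$. Part (b) follows in the same way, as $\psi$ varies by at most $2wn$. For (c), output the pairs with $\hat\pi_e>1/2$. The excess risk is at most $2\,\mathbb E\sum_e|\hat\pi_e-\pi_e|$. □

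The proof of Theorem 1 occupies the rest of the paper. We may assume that $n$ is large, since otherwise we can enumerate $\mathcal G$. We begin with the prior and the case of many records.

### 3.1 THE PRIOR

The next lemma follows from known results. See also Castellví and Stufler (2024) for the local limits of these graphs.

**Lemma 3.** *Let $G$ be uniform on $\mathcal G$, and let $R=\lceil\log^2n\rceil$.*

*(a) With probability $1-o(1)$, all balls of radius $3R$ in $T$ have $n^{o(1)}$ nodes.*

*(b) For each $L$ and each shape $\sigma$, the number $N_\sigma$ of pieces of shape $\sigma$ satisfies $N_\sigma/n\to f_\sigma$ in probability, for a constant $f_\sigma$.*

*(c) For all $k$ and $\zeta>0$ there is an $L$ such that, for large $n$, in expectation all but $\zeta n$ nodes lie in at least $k$ branches of size at most $L$.*

*Proof.* Castellví et al. (2024) prove that, for $t\ge2$ and $0\le j\le t$, the number of labelled $j$-connected chordal graphs with $n$ nodes and treewidth at most $t$ is asymptotic to $c\,n^{-5/2}\gamma^nn!$, where $c,\gamma>0$ depend on $t$ and $j$. Take $t=w-1$.

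The constants $\gamma$ for $j=0$ and $j=1$ agree, since one generating function is the exponential of the other. So the expected number of nodes in components of size $i\le n/2$ is $O(i^{-3/2})$. With probability $1-o(1)$, one component thus has all but $\log n$ nodes. Given its nodes it is uniform, so we may assume that $G$ is connected.

Let $B$ be the exponential generating function of the permitted blocks. By the case $j=2$, $B''$ diverges at its radius of convergence. Hence $zB''(z)=1$ for some $z>0$ strictly inside the disc. Grow a graph from a root by attaching to each node, independently, a set of blocks. A labelled set with $i$ new nodes has probability $z^ie^{-B'(z)}/i!$.

The resulting $T$ is a Galton–Watson tree whose offspring law has mean one and an exponential tail. It has $n$ nodes with probability $\Theta(n^{-3/2})$. After a random labelling, every rooted connected graph on $n$ nodes in our class has the same probability $z^{n-1}e^{-nB'(z)}/n!$. So conditioning on the size gives our $G$ (cf. Panagiotou et al. 2016).

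For (a), each ball lies within the first $6R$ generations below some node. In the unconditioned tree, the $p$th moment of the size of these generations is polynomial in $R$ for each fixed $p$. Apply Markov's inequality with large $p$ to each of the first $n$ nodes in depth-first order, and divide by the probability of the conditioning.

For (b) and (c), we use the fringe theorem (Aldous 1991, Janson 2012). For any finite plane tree, the fraction of nodes whose descendant subtree equals it converges in probability to its probability under the unconditioned process. The same holds with the blocks included, as they are independent given $T$.

Now describe a node by the subtree, with blocks, below its $K$th ancestor, and by its position there. The frequency of each description converges. The limits sum to the expected size of generation $K$, which is one. For $K=L+1$ the description tells whether the node is the top of a piece of shape $\sigma$, which gives (b). Under the limit law, the $K$ steps to the ancestor are bridges independently with probability $z>0$, and the subtree is finite. Choosing first $K$ and then $L$ gives (c). □

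### 3.2 MANY RECORDS

Here we can estimate neighborhoods by conditional entropy, as in Abbeel et al. (2006).

**Lemma 4.** *For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time $\varepsilon$-sampler for all $m\ge C\log n$.*

*Proof.* Put $\zeta=\varepsilon/(5w)$ and take $L$ from Lemma 3(c) with $k=3$. Let $uv$ be an edge inside a piece $U$. The mutual information of $u$ and $v$ given all other nodes depends only on the marginal of $\theta$ on $\bar U$. It is analytic in the tables of $G[\bar U]$ and not identically zero, so it is almost surely positive.

Call a piece *strong* if this quantity is at least $\gamma$ for all its edges. Choose $\gamma>0$ so that each shape is strong with probability at least $1-\zeta$. In expectation, all but $2\zeta n$ nodes are then inner nodes of branches strictly inside strong pieces.

For each $u$, let $\hat N(u)$ minimize the empirical value of $H(u\mid S)+\gamma|S|/(2L)$ over sets $S\not\ni u$ of size at most $L$. For large $C$, Hoeffding's inequality shows that with probability $1-o(1)$ all these entropies have error less than $\gamma/(8L)$. Assume this event.

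Let $u$ be an inner node of a strong piece, with neighborhood $N(u)$. Proper supersets of $N(u)$ lose by the penalty. If $S$ misses a neighbor $v$, then

$$H(u\mid S)\ge H(u\mid V\setminus\{u,v\})\ge H(u\mid N(u))+\gamma .$$

Hence $\hat N(u)=N(u)$.

Join $u$ and $v$ when each is in the other's estimated neighborhood. Then delete the edges of every block that is not decomposable or has a clique larger than $w$. The result $\hat G$ is in $\mathcal G$.

A branch strictly inside a strong piece gets exactly its true edges and at most one outgoing edge, so its blocks survive. In expectation, at most $2w\zeta n+o(n)$ true edges are thus missed. False edges avoid the inner nodes of strong pieces, so the same bound holds for them. Finally, given $D$, the true graph is a sample from $\pi$. □

## 4 CLUSTERS

From now on $m\le C\log n$, and asymptotic statements are uniform in such $m$. For boundedly many columns there are $n^{O(1)}$ matrices, each has $e^{-h(s)}\ge n^{-O(1)}$, and the powers of $m+1$ in (1) and (2) are $n^{o(1)}$.

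We use integers $L_1\le L$ and small positive rationals $\delta,\xi\le1/2$, all chosen in Sect. 5.3. Pieces are defined with the bound $L$. Fix rationals $\bar f_\sigma\in(f_\sigma,f_\sigma+\xi)$.

It helps to separate the graph from its labels. Draw a rooted graph $\Gamma$ from the prior and generate the columns on it. Then label its nodes by the ranks of independent uniform *keys*. This gives $(G,D)$ the correct law.

Call $\Gamma$ *regular* if it satisfies Lemma 3(a), with a fixed bound $n^{o(1)}$, and if $(\bar f_\sigma-2\xi)n\le N_\sigma\le\bar f_\sigma n$ for all $\sigma$. This has probability $1-o(1)$. Unless stated otherwise, we condition on a regular $\Gamma$.

### 4.1 DISTANT COLUMNS

Two nodes are *near* if their distance in $T$ is at most $2R+2$. Two sets are near if they contain near nodes. Each node is near to $n^{o(1)}$ nodes.

**Lemma 5.** *Let $A_1,\dots,A_k$ be boundedly many sets, no two of which are near. Let the event $E_i$ depend only on the columns of $A_i$ and on auxiliary independent variables attached to its nodes. Then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]+n^{-\omega(1)}$.*

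*Proof.* Let $p_v$ be $r$ times the least entry of the table of $v$. In each record, make $v$ *fresh* with probability $p_v$, in which case it takes a uniform value regardless of its parents. Otherwise use the residual table. The $p_v$ are independent, and $\mathbb E\,p_v\ge c$ for a constant $c>0$.

Except with probability $nm(1-c)^R=n^{-\omega(1)}$, each node has in each record a fresh ancestor or the root within $R$ steps. Its value is then determined by the tables and random choices within distance $R+1$ in $T$. Replace all values for which this fails by 1. The modified columns of $A_1,\dots,A_k$ are independent. □

### 4.2 TIGHT SETS

**Definition 3** (tight set)**.** A nonempty set is *tight* if each of its partitions into $k\ge2$ parts has total correlation above $(k-1)\log n$. It is *$\delta$-tight* if the same holds with $(k-1+\delta)\log n$. Singletons are both.

**Example 1.** Suppose one binary column is the sum modulo two of two uniform columns. If $m=3\log_2n$, the triple is typically tight. If $m=1.5\log_2n$, it is not. Among $n$ independent uniform columns, each then lies in about $\sqrt n$ such triples by chance. The relation narrows down the possible cliques greatly, but does not identify the true one.

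The next lemma is a known property of submodular functions (Narayanan 1991). It underlies the info-clustering of Chan et al. (2016).

**Lemma 6.** *The maximal tight subsets of any set partition it. Any $k\ge2$ of them have total correlation at most $(k-1)\log n$.*

*Proof.* Put $h'=h-\log n$. Among the partitions that minimize the sum of $h'$, take one with the most parts. Its parts are tight, and they satisfy the stated bound because merging them does not lower the sum.

Suppose a tight set $A$ meets the parts $P_1,\dots,P_k$ and no others, with $k\ge2$. Add these parts to $A$ one at a time. Submodularity gives

$$h'\Big(\bigcup_iP_i\Big)\le\sum_ih'(P_i)+h'(A)-\sum_ih'(A\cap P_i)<\sum_ih'(P_i),$$

which contradicts minimality. □

A piece $U$ is *critical* if some $k\ge2$ disjoint nonempty subsets of $\bar U$ have total correlation within $\delta\log n$ of $(k-1)\log n$.

**Lemma 7.** *For every $\zeta>0$ there is a $\delta>0$ such that, for large $n$, each piece is critical with probability at most $\zeta$.*

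*Proof.* There are finitely many shapes and choices of subsets, so fix one. Let $X$ be the total correlation of the subsets in one record under $\theta$. It is a bounded analytic function of the tables of $G[\bar U]$, and it vanishes at the uniform tables. So its law has no atom in $(0,\infty)$.

The empirical total correlation is $mX+o(\log n)$ in probability. This is trivial for $m\le\sqrt{\log n}$ and follows from the law of large numbers otherwise. Up to probability $o(1)$, criticality thus puts $X$ within a factor $1\pm2\delta$ of $(k-1)(\log n)/m\ge1/C$. The probability of this tends to zero with $\delta$, uniformly in $m$. □

**Definition 4** (stem, item, twig)**.** In a noncritical piece $U$, partition $\bar U$ into maximal tight subsets. The one that contains the anchor is the *stem*, and the others are *items*. A branch $U'\subseteq U$ is *closed* if

$$\mathrm{tc}(U',\bar U\setminus U')\le\tfrac12\log n .$$

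A *twig* is a maximal closed branch of size at most $L_1$. A critical piece has stem $\bar U$ and no items or twigs.

No tight subset of $\bar U$ crosses the boundary of a closed branch, so each twig is a union of items. An item in no twig is *loose*.

### 4.3 FINDING THE ITEMS

Form the hypergraph of all $\delta$-tight sets of size at most $L$. We call its connected components the *detected sets*. They can be computed from $D$ in polynomial time.

Call a branch *weak* if all entries in the table of its top are at most $e^{1/(4C)}/r$. Different branches are weak independently, with a fixed positive probability. So Lemma 3(c) gives, for every $\zeta>0$, a bound $L(\zeta)$ such that for large $n$

$$\mathbb E\,\#\{v: v\text{ is inner in no weak branch of size}\le L(\zeta)\}\le\zeta n.\tag{3}$$

This expectation is also over $\Gamma$.

**Lemma 8.** *In expectation, the following holds for all but $o(n)$ noncritical pieces: every weak branch in the piece is closed, and the items in it are detected sets.*

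*Proof.* Consider sets of at most $L+1$ nodes. Call such a set *local* if nearness connects it.

There are $n^{k+o(1)}$ sets with $k\ge2$ components under nearness. By Lemma 5 and (1), the components satisfy the hypothesis of (2) with $b=2$. So each such set is $\delta$-tight with probability at most $n^{-(k-1+\delta)+o(1)}$. The expected number of nonlocal $\delta$-tight sets is therefore $o(n)$.

Now fix $\theta$ and a weak branch $U'$. The distribution $\theta$ is pointwise at most $e^{1/(4C)}$ times one in which $U'$ is independent of all other nodes. Apply (2) with $b=n^{1/4}$. For each local set $A$ that meets $U'$,

$$\Pr\big[\mathrm{tc}(A\cap U',A\setminus U')>\tfrac12\log n\big]\le n^{-1/4+o(1)} .$$

There are $n^{o(1)}$ such sets. So with probability $1-o(1)$, the branch is closed and no local tight set crosses its boundary.

Discard the pieces where this fails for some weak branch, and those that meet a nonlocal $\delta$-tight set. In a remaining noncritical piece, no hyperedge leaves a weak branch, and tightness agrees with $\delta$-tightness. Lemma 6 completes the proof. □

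## 5 THE SAMPLER

Most edges lie inside twigs. The sampler will assemble the detected sets into twigs and omit all other edges.

### 5.1 WEIGHTS

We give each object a *value*.

- For an item, it is the matrix of its columns, in the order of their labels.
- For a twig, it is the list of the values of its items, in a fixed order given by their positions in the shape, and the graph induced on these columns.
- For a stem, it is the shape of the piece, the position of the stem, and its columns.
- For a piece $U$, it is the shape, the columns of $\bar U$, and the order of the labels within each item.

Each value has an underlying matrix, to which we apply $h$. The value of a piece determines its stem, items, and twigs, and their values.

Let $\mu_0(s)$, $\mu_1(s)$, $\mu_2(s)$, $\nu(s)$, and $\lambda(s)$ be the expected numbers of, respectively, stems, loose items, items in twigs, twigs, and pieces with value $s$. Each has the form $\sum_\sigma N_\sigma e_\sigma(s)$. Here $e_\sigma(s)$ depends on $\Gamma$ in no way, and we can compute it exactly by enumerating the $n^{O(1)}$ values of a piece of shape $\sigma$.

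Replace $N_\sigma$ by $\bar f_\sigma n$ to obtain $\bar\mu_1$, $\bar\mu_2$, and $\bar\nu$. These are computable. They dominate their unbarred versions and exceed them in total by $O(\xi)n$. Constants in $O(\cdot)$ never depend on $\xi$.

To keep denominators from being too small, let

$$q(s)=\lceil n^{1-\beta}\rceil\,e^{-h(s)},\qquad\beta=\frac{\delta}{2L+2}.$$

By (1), the sum of $q$ over all possible values is $o(n)$.

A *candidate* $c$ is a list of disjoint subsets of $V$ together with a graph on their union. Its value is formed like that of a twig, and we consider only candidates with $\bar\nu(c)>0$. If the sets have values $s_1,\dots,s_k$, the *weight* of $c$ at time $t\in(0,1]$ is

$$y_t(c)=\frac{t\,\bar\nu(c)}{I_t(s_1)\cdots I_t(s_k)},\qquad I_t=\bar\mu_1+t\bar\mu_2+q.\tag{4}$$

Think of $t$ as the fraction of twigs that remain to be assembled. The numerator estimates how many of them have this value. The denominator estimates how many lists of remaining items look the same.

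### 5.2 THE ALGORITHM

The algorithm is a random greedy packing (cf. Spencer 1995). A few wrongly detected sets could give rise to an enormous total weight, so we cap the weights by a linear program. Let $t_0>0$ be a constant, and write $t'=\lceil nt\rceil/n$.

> **Algorithm: Sampling from few records**
>
> Compute the detected sets and declare them free. Let $t$ decrease from $1$ to $t_0$, with a Poisson clock that rings at rate $n/t$.
>
> At each ring, consider the candidates made of free sets. Find numbers $x(c)$ with the largest sum such that $0\le x(c)\le y_{t'}(c)$, and such that the candidates using any one set have total at most $1$. Select $c$ with probability $x(c)/n$, and otherwise select nothing. The sets of a selected candidate cease to be free.
>
> Return the union $\hat G$ of the graphs of the selected candidates.

The selected graphs are disjoint, so $\hat G\in\mathcal G$. There are $O(n^{L_1})$ candidates and $O(n)$ rings in expectation. Only the number of rings for each value of $t'$ matters. Hence the algorithm can be run in polynomial time with total variation error $o(1)$, which changes the expected distance by $o(n)$.

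### 5.3 COUPLING WITH THE POSTERIOR

We compare the algorithm with an exact sampler that has side information. Let $W_0$ consist of $\Gamma$, the set of nodes outside the items, and their columns and labels. Number the items uniformly at random, and let $\mathbf s$ be the list of their values. Let $W$ consist of $W_0$, the list $\mathbf s$, the corresponding list of label sets, and the number of twigs. Then $W$ determines $D$.

Each twig is a candidate made of items. Give the twigs independent uniform times in $[0,1]$. At time $t$, those with larger times have been *revealed*. An item is *free* if it is in no revealed twig, and a candidate is free if it is made of free items. For a free candidate, let $\pi_t(c)$ be the probability that it is a twig, given $W$ and the revealed twigs. Put $\pi_t(c)=0$ for all others.

**Proposition 9.** *Let $e_t=\sum_{c\text{ free}}|\pi_t(c)-y_{t'}(c)|$. Then*

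$$\int_{t_0}^1\mathbb E\,e_t\,\frac{dt}t\le O(\xi^{1/4})\,n+o(n).$$

We prove the proposition in Sect. 6.

*Proof of Theorem 1.* Assume that $\varepsilon<1$ is rational, and take $C$ from Lemma 4. Choose the constants in this order:

1. Let $t_0=\varepsilon/(4w)$ and $L_1=L(t_0)$, as in (3).
2. Take $\zeta>0$ so small that $w\zeta+wL_1t_0^{-2L_1}\big(10\log(1/t_0)+2\big)\zeta\le\varepsilon/4$.
3. Let $L=\max\{L_1,L(\zeta)\}$, and take $\delta$ from Lemma 7.
4. Take $\xi$ so that the bound in Proposition 9 is at most $\zeta n$ for large $n$.

In this proof we also average over $\Gamma$. Irregular graphs contribute $o(n)$ to the distance, and we ignore them.

Given $W$, the revealed twigs form a Markov jump process in decreasing $t$, which adds $c$ at rate $\pi_t(c)/t$. The algorithm adds $c$ at rate $x(c)/t$. Couple the two so that both add $c$ at the smaller of these rates. At time $t_0$, draw $G$ conditionally on $W$ and the revealed twigs. Given $D$, the graph $G$ has law $\pi$, and $\hat G$ has the law of the algorithm's output.

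Let $b_t$ be the number of sets that are free in exactly one of the two processes. We claim that

$$\sum_c|x(c)-\pi_t(c)|\le2b_t+2e_t.\tag{5}$$

Call a candidate *common* if it is free in both. Both $x$ and $\pi_t$ put total at most one on each set. So the other candidates contribute at most $b_t$ to (5).

The function $\min\{\pi_t,y_{t'}\}$, restricted to common candidates, is feasible for the linear program. Its sum is at least $\sum_{\text{common}}y_{t'}-e_t$. Since $x$ is optimal and $x\le y_{t'}$, we get $\sum_{\text{common}}|y_{t'}-x|\le e_t+b_t$. The triangle inequality gives (5).

By (3) and Lemmas 7 and 8, in expectation all but $2\zeta n+o(n)$ nodes lie in items that are detected sets. Hence $\mathbb E\,b_1\le5\zeta n$.

Let $u_t$ count the jumps made so far by only one process. Then $b_t\le b_1+L_1u_t$, and (5) gives

$$\mathbb E\,u_t\le\int_t^1\big(10\zeta n+2L_1\mathbb E\,u_\tau+2\,\mathbb E\,e_\tau\big)\frac{d\tau}\tau .$$

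By Grönwall's inequality,

$$\mathbb E\,u_{t_0}\le t_0^{-2L_1}\big(10\log(1/t_0)+2\big)\zeta n .$$

The two graphs can differ in three ways.

- An edge of $G$ lies in no twig. By (3) and Lemmas 7 and 8, in expectation all but $(t_0+\zeta)n+o(n)$ nodes are inner nodes of twigs. This accounts for at most $w(t_0+\zeta)n+o(n)$ edges.
- An edge lies in a twig that is not revealed by time $t_0$. This accounts for at most $wt_0n$ edges.
- An edge comes from a jump of only one process. This accounts for at most $wL_1\mathbb E\,u_{t_0}$ edges.

The total is at most $\frac34\varepsilon n+o(n)$. □

## 6 ACCURACY OF THE WEIGHTS

It remains to prove Proposition 9. We show that the weights have at most the right total mass, and that they predict the true twigs as well as the posterior does. Together these force the weights to be close to the posterior. Revealing a structure at random times to bound its entropy is a device of Radhakrishnan (1997), also used by Cuckler and Kahn (2009).

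The entropy is easiest to compute for whole pieces, so we reveal the hidden structure in two stages. Each stage assembles *members* into *groups*.

In Stage 1 the members are the items and the groups are the twigs, as in Sect. 5.3.

In Stage 2 all twigs are known. The members are the stems, loose items, and twigs, and the groups are the pieces. A candidate is a piece value with $\lambda>0$, together with a list of distinct members that have the values $s_1,\dots,s_k$ it prescribes. The pieces get new independent uniform times. We define freeness and $\pi_t$ as before, conditioning also on the twigs. The weight is

$$y_t(c)=\frac{t\,\lambda(c)}{I_t(s_1)\cdots I_t(s_k)},\tag{6}$$

where $I_t$ is now $t(\mu_0+q)$ for stems, $t(\mu_1+q)$ for loose items, and $t(\nu+q)$ for twigs. Stage 2 occurs only in the analysis.

In both stages $k\le L+1$. Also, $I_t(s)$ is at least $tq(s)$, and at least the expected number of free members with value $s$. Write $\Lambda=\bar\nu$ in Stage 1 and $\Lambda=\lambda$ in Stage 2.

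### 6.1 THE TOTAL WEIGHT

**Lemma 10.** *Let $g(t)=1+n^{-\delta/3}t^{-L-1}$. In both stages, for large $n$ and all $t\in(0,1]$,*

$$\mathbb E\sum_{c\text{ free}}y_t(c)\le t\,g(t)\,|\Lambda| .$$

*Proof.* Fix a value in the support of $\Lambda$, with member values $s_1,\dots,s_k$. It suffices to show that the expected number of lists of distinct free members with these values is at most $g(t)\prod_iI_t(s_i)$.

We first check that any $j\ge2$ of the $s_i$ satisfy

$$\mathrm{tc}\le(j-1-\delta)\log n.\tag{7}$$

They come from a noncritical piece. For items and the stem, (7) follows from Lemma 6. Adding a twig to a nonempty collection raises the total correlation by at most $\frac12\log n$, because the twig is closed. Since $\delta\le1/2$, this proves (7) in general.

Now sum over the positions in $\Gamma$ that the $k$ members could occupy. Attach the time of each group to its top. Whether a given position in a piece $U$ holds a free member with a given value then depends only on the columns, keys, and times in $\bar U$.

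Partition $\{1,\dots,k\}$ by the components that these sets $\bar U$ form under nearness. By Lemma 5, the expected number of lists is at most

$$\sum_{\text{partitions}}\ \prod_{\text{parts }J}S_J+n^{-\omega(1)},$$

where $S_J$ is the expected number of ways to realize the members in $J$ within one such component.

For a singleton, $S_{\{i\}}\le I_t(s_i)$. For a larger part there are $n^{1+o(1)}$ choices of positions. By (1), each succeeds with probability at most $e^{-h(s_J)}$, where $s_J$ joins the matrices indexed by $J$. Using $I_t\ge tq$ and (7),

$$\frac{S_J}{\prod_{i\in J}I_t(s_i)}\le t^{-|J|}\,n^{1-(1-\beta)|J|+o(1)}\,n^{|J|-1-\delta}\le t^{-|J|}\,n^{-\delta/2+o(1)} .$$

There are boundedly many partitions. The additive error is absorbed because $\prod_iI_t(s_i)\ge t^kn^{-O(1)}$. □

### 6.2 THE ENTROPY

Let $t_c$ be the time of the group $c$. For Stage $i$ define

$$\Delta_i=\mathbb E\sum_{\text{groups }c}\log\frac{\pi_{t_c}(c)}{y_{t_c}(c)} .$$

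**Lemma 11.** $\Delta_1+\Delta_2\le O(\sqrt\xi)\,n+o(n)$.

*Proof.* Put $\mu=\mu_1+\mu_2$. For a nonnegative function $a$ on values, let $\Phi(a)=\sum_s\big(a(s)\log a(s)-a(s)\big)$. We compare both the numerators and the denominators with

$$\Phi^*=\Phi(\lambda)-\Phi(\mu_0)-\Phi(\mu).$$

*The posterior.* Let $Z$ consist of the values of all pieces and the numbering of the items. Given $W$, it is equivalent to the set of groups of Stage 2, and it determines those of Stage 1.

In each stage $W$ gives the number of groups. So the product of the $\pi_{t_c}(c)$ telescopes to the conditional probability of the whole set of groups. Over both stages,

$$\mathbb E\sum_c\log\pi_{t_c}(c)=-H(Z\mid W).$$

Given $W_0$ and $Z$, the label sets form a uniform ordered partition of the remaining labels, with sizes determined by $\mathbf s$. They thus carry no information on $Z$ beyond $(W_0,\mathbf s)$. The number of twigs carries at most $\log(n+1)$. As $Z$ determines $\mathbf s$,

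$$H(Z\mid W)\ge H(Z\mid W_0)-H(\mathbf s)-\log(n+1).$$

Given $W_0$, the piece values are independent. A piece whose stem has value $s$ takes a compatible value $z$ with probability $\lambda(z)/\mu_0(s)$. Let $K$ be the number of items, so that $\mathbb E\,K=|\mu|$. Since $|\lambda|=|\mu_0|$, Jensen's inequality gives

$$H(Z\mid W_0)=\Phi(\mu_0)-\Phi(\lambda)+\mathbb E\log K!\ \ge\ \Phi(\mu_0)-\Phi(\lambda)+|\mu|\log|\mu|-|\mu| .$$

Encode $\mathbf s$ by its length, and then each entry by the distribution $\mu/|\mu|$. This shows

$$H(\mathbf s)\le\log(n+1)-\Phi(\mu)+|\mu|\log|\mu|-|\mu| .$$

Therefore

$$\mathbb E\sum_c\log\pi_{t_c}(c)\le\Phi^*+2\log(n+1).\tag{8}$$

*The weights.* First omit $q$ and the bars from (4) and (6). The times are uniform and independent of the values, and $\int_0^1\log t\,dt=-1$. So in Stage 1 the expected sum of the log weights is

$$\Phi(\nu)-\sum_s\int_0^1\mu_2(s)\log\big(\mu_1(s)+t\mu_2(s)\big)\,dt=\Phi(\nu)-\Phi(\mu)+\Phi(\mu_1).$$

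In Stage 2 it is $\Phi(\lambda)-\Phi(\mu_0)-\Phi(\mu_1)-\Phi(\nu)$. The two add up to exactly $\Phi^*$.

Now restore what we omitted. Replacing $\nu$ by $\bar\nu$ in (4) only increases the weights. In Stage 2, adding $q$ costs $o(n)$, because $a\log(1+q/a)\le q$.

In Stage 1, each $I_t(s)$ grows by at most $p(s)$, where $p=\bar\mu_1+\bar\mu_2-\mu+q$ has $|p|=O(\xi)n+o(n)$. By $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality, this costs at most

$$\sum_{s:\,\mu_2(s)>0}\mu_2(s)\int_0^1\log\Big(1+\frac{p(s)}{t\mu_2(s)}\Big)dt\le2\sqrt{|p|\,n}.$$

Hence $\mathbb E\sum_c\log y_{t_c}(c)\ge\Phi^*-O(\sqrt\xi)n-o(n)$. Subtract this from (8). □

### 6.3 COMPLETING THE PROOF

*Proof of Proposition 9.* Let

$$\kappa(a,b)=a\log(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2 .$$

For Stage $i$ put $\tilde y_t=y_t/g(t)$ and

$$M_i=\int_0^1\mathbb E\sum_{c\text{ free}}\kappa\big(\pi_t(c),\tilde y_t(c)\big)\frac{dt}t\ \ge\ 0 .$$

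A group is unrevealed at time $t$ with probability $t$. Given this, the revealed groups have the same law as they have given $t_c=t$. So for any $\varphi_t(c)$ determined by the information at time $t$,

$$\mathbb E\sum_{\text{groups }c}\varphi_{t_c}(c)=\int_0^1\mathbb E\sum_{c\text{ free}}\pi_t(c)\varphi_t(c)\,\frac{dt}t .$$

Apply this to $\varphi_t=\log(\pi_t/\tilde y_t)$. Let $N\le n$ be the expected number of groups, so that $\mathbb E\sum_c\pi_t(c)=tN$. With Lemma 10 we obtain

$$M_i\le\Delta_i+N\int_0^1\log g(t)\,dt+|\Lambda|-N .$$

The integral is $o(1)$ by dominated convergence. The difference $|\Lambda|-N$ is $O(\xi)n$ in Stage 1 and zero in Stage 2. Lemma 11 now gives

$$M_1\le M_1+M_2\le O(\sqrt\xi)n+o(n).$$

In Stage 1 we have $\mathbb E\sum_{c\text{ free}}(\sqrt{\pi_t}+\sqrt{\tilde y_t})^2\le4t|\bar\nu|$. The Cauchy–Schwarz inequality yields

$$\int_0^1\mathbb E\sum_{c\text{ free}}|\pi_t(c)-\tilde y_t(c)|\,\frac{dt}t\le\sqrt{4|\bar\nu|M_1}=O(\xi^{1/4})n+o(n).$$

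Finally, $y_{t'}=(1+o(1))\tilde y_t$ uniformly for $t\ge t_0$. By Lemma 10, replacing $\tilde y_t$ by $y_{t'}$ on this range adds $o(n)$. □

## 7 CONCLUDING REMARKS

We have shown that, on data from the model, Bayesian averaging over bounded-clique decomposable graphs takes polynomial time at any fixed accuracy per node. In particular, there is no number of records at which unlimited computation recovers a constant fraction more of the graph than polynomial time can (Corollary 2(c)).

The result has clear limits. It is an average over the data and says nothing about a particular or adversarial dataset. It controls the number of differing edges, and so it does not cover features like connectivity, which a few edges can change. The degree of the polynomial grows as $\varepsilon$ decreases, and the algorithm contains constants for which we give no explicit values. We have not implemented it and make no claim about its practical speed.

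The proof uses only two things about the graph prior: invariance under relabelling, and Lemma 3. Theorem 1 therefore holds for every prior on $\mathcal G$ with these properties.

Three questions remain open. Can the degree of the polynomial be made independent of $\varepsilon$? Can the coupling distance be replaced by total variation in polynomial time? Does one of the Markov chains used in practice meet the guarantee of Theorem 1?
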